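\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Capacity of Level and Type Modulation with Arbitrary Equilibrium Ligand Receptors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how much information $N$ binding sites can receive from $m$ types of molecules when the sites may cross-bind, block and cooperate in any way allowed by thermodynamic equilibrium. The receiver is read once per slot in steady state, without intersymbol interference. All types have the same positive environment noise, and the total transmitted concentration is at most $\sigma$ times this noise. We show that the largest capacity over all such receivers is $m$ times the cutoff rate of a scalar Gaussian channel with nonnegative input, up to an error that is $o(m)$ as $m\to\infty$ and bounded for fixed $m$. The result requires $\log(1+\sigma/m)=o(N/m)$, which holds for every $m$ when $\sigma$ is fixed and $N\to\infty$. For fixed $\sigma$ and $1\ll m\ll\sqrt N$, the capacity is $\frac m2\log\frac{e^2\sigma N}{2\pi m^2}+o(m)$ nats. We also separate three kinds of systems at fixed $\sigma$. The best receiver for one type gives $\frac12\log N+O(1)$ nats. The best array of independent single-site receptors gives $\Theta(N^{1/3})$ nats, with the number of types optimized. The best cooperative receiver for $\Theta(\sqrt N)$ types gives $\Theta(\sqrt N)$ nats.
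\end{abstract}

\section{Introduction}
A molecular communication system has a limited supply of molecules at the transmitter and a limited number of binding sites at the receiver. It can spend them on many concentration levels of one molecule, or divide them among several types. Aminian, Mirmohseni, Nasiri Kenari and Fekri \cite{source,journal} called these choices the Level Scenario (LS) and the Type Scenario (TS). They compared the two numerically in the Binomial receptor model of \cite{fekri}, bounded the capacity by a symmetrized Kullback--Leibler (KL) divergence, and modeled the blocking of a receptor by other types. The Binomial channel itself is now well understood, both asymptotically \cite{xie} and through finite bounds \cite{favano}.

LS and TS are particular designs, and comparing them does not tell us what the molecules and sites can support. Real sites bind several ligands and interact with each other, as in the Monod--Wyman--Changeux (MWC) model \cite{mwc}. With enough conformations, such complexes can approximate arbitrary patterns of cooperativity without consuming energy \cite{biddle}. The capacity of specific MWC families has been studied numerically and by small-noise approximations \cite{martins,marzen,cui}. Limits for general equilibrium systems have been obtained for local quantities, such as the precision of one concentration estimate \cite{govern} and the sharpness of a response curve \cite{hill}. To our knowledge, the corresponding limit for the Shannon capacity has not been determined.

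Here we maximize the capacity over all equilibrium receivers with $N$ sites. As in \cite{source}, the receiver is in steady state and there is no intersymbol interference (ISI). We assume a positive environment noise and a peak constraint on the total concentration, whose ratio to the noise is $\sigma$. The results are the following.
\begin{itemize}
\item We give a single-letter formula for the optimal capacity per type, asymptotically exact as $m\to\infty$ provided that $\log(1+\sigma/m)=o(N/m)$ (Theorem~\ref{main}). For fixed $\sigma$, it determines the leading term of the capacity for all $m=O(\sqrt N)$.
\item We derive an upper bound that holds for every equilibrium receiver and all finite parameters (Theorem~\ref{upper}). The matching lower bounds come from choosing the states of the receiver at random (Theorem~\ref{lower}).
\item We show that independent single-site receptors carry at most $3(\sigma^2N)^{1/3}$ nats, whatever the number of types, the cross-binding and the blocking. For fixed $\sigma$, TS attains this order. Reaching order $\sqrt N$ with $O(\sqrt N)$ types requires interacting clusters of $\Omega(\sqrt N/\log N)$ sites (Theorem~\ref{cluster}).
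\end{itemize}

The upper bounds combine Shtarkov's sum \cite{shtarkov} with a vector representation of the kind used by Lov\'asz \cite{lovasz}; see also Jelinek's use of nonnegative definite kernels \cite{jelinek}. The change of variables is Minty's \cite{minty}, and its nonlinear version is suggested by the calibration in \cite{kim}. Minty's coordinates are also used in entropic optimal transport \cite{carlier,malamut}. There, an expression of the same form as \eqref{volume} below appears in the expansion of the cost for fixed regular marginals \cite[Eq.~(3)]{malamut}. The lower bounds are related to the optimality of random configurations for Gaussian energy in high dimension \cite{cohn}.

Information is measured in nats. Section~\ref{sec:model} gives the model and the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:block} treats blocking and limited cooperativity. The proofs are in the appendices.

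\section{System Model}\label{sec:model}
In each slot the transmitter chooses concentrations $x_1,\dots,x_m\ge0$ with $\sum_jx_j\le A_s$. The receiver senses $x_j+A_{ne}$, where $A_{ne}>0$ is the environment noise. Slots are independent, and binding does not deplete the concentrations. We write $N$ for the total number of sites (denoted by $nN$ in \cite{source}) and put
\[
\sigma=\frac{A_s}{A_{ne}},\qquad \tau=\frac\sigma m,\qquad \rho=\frac Nm .
\]

\textbf{Equilibrium receivers}: The receiver has finitely many states. A state $\omega$ holds $n_j(\omega)$ molecules of type $j$, and its occupancy vector $n(\omega)$ lies in
\[
\cV=\Big\{y\in\mathbb Z_{\ge0}^m:\ \sum_jy_j\le N\Big\}.
\]
Under mass action and detailed balance, the steady state probability of $\omega$ is proportional to a fixed weight times $\prod_j(x_j+A_{ne})^{n_j(\omega)}$. We let the decoder see the whole state, so our upper bounds cover every readout of it, such as fluorescence. The vector $Y=n(\omega)$ is a sufficient statistic. With $u_j=\log(1+x_j/A_{ne})$, the channel is
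\begin{align}\label{channel}
P(y|u)=\frac{g(y)e^{u\cdot y}}{Z(u)},\qquad Z(u)=\sum_{y\in\cV}g(y)e^{u\cdot y},
\end{align}
and the input set is
\[
\cU=\Big\{u\in[0,\infty)^m:\ \sum_j(e^{u_j}-1)\le\sigma\Big\}.
\]
We allow every nonzero $g:\cV\to[0,\infty)$. Each such $g$ is a tight-binding limit of MWC complexes. Indeed, take one conformation for each $y$, in which $y_j$ sites bind type $j$ with normalized dissociation constant $K$. With suitable conformational weights, the partition function is $\sum_yg(y)\prod_j(K+e^{u_j})^{y_j}$, which tends to $Z(u)$ as $K\to0$.

\textbf{Special cases}: For LS, $m=1$ and $Z(u)=(1+ae^u)^N$. For TS, $Z(u)=\prod_j(1+ae^{u_j})^{N/m}$. With blocking or cross-binding, $Z(u)=\prod_{i=1}^N(1+\sum_ja_{ij}e^{u_j})$. The peak and average constraints of \cite{source} for LS and TS imply our constraint on the total concentration.

\subsection{Capacity analysis}
The quantity of interest is
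\[
C^*=C^*(N,m,\sigma)=\sup_g\ \max_{p(u):\,U\in\cU}I(U;Y).
\]
Two scalar functions describe it. For $\theta>0$ and a finitely supported probability mass function (p.m.f.) $q$ on $[0,\infty)$, let
\[
\cE_\theta(q)=\sum_{s,s'}q(s)q(s')\,e^{\theta(s+s')/2}\,e^{-(s-s')^2/2}.
\]
For $b\ge0$, define
\begin{align}\label{rdef}
r(b)=\inf_{\theta>0}\{\theta b+\zeta(\theta)\},\qquad \zeta(\theta)=-\log\inf_q\cE_\theta(q).
\end{align}
This is the cost-constrained cutoff rate \cite{gallager} of the Gaussian channel with noise variance $1/4$ and a nonnegative input of mean at most $b$.

Next, let $\log\Lambda(\tau)$ be the largest differential entropy of a scalar $U\ge0$ with $\E[e^U-1]\le\tau$. Thus $\Lambda=\Lambda(\tau)$ is the effective range of one log-concentration. The maximizing density is
\begin{align}\label{maxent}
\ell^{-1}\exp\big(-\beta(e^u-1)\big),\qquad u\ge0,
\end{align}
where $\ell$ is the normalizing constant and $\beta>0$ is chosen so that $\E[e^U-1]=\tau$. Hence $\Lambda=\ell e^{\beta\tau}$. The following estimates are proved in Appendix~\ref{app:basic}.

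\begin{lemma}\label{basic}
The function $r$ is continuous, concave and nondecreasing on $[0,\infty)$, with $r(0)=0$. For $b>0$ it is positive and satisfies
\begin{align}\label{rbounds}
1+\log\frac{b}{\sqrt{2\pi}}\le r(b)\le1+\log\Big(2+\frac b{\sqrt{2\pi}}\Big).
\end{align}
Moreover, $\max\{\log(1+\tau),\,e\tau/(1+\tau)\}\le\Lambda(\tau)\le e\log(1+\tau)$.
\end{lemma}

We can now state the main result. It is deduced in Appendix~\ref{app:main} from the bounds of the next two sections.

\begin{theorem}\label{main}
For every $\eps>0$ there are $\delta>0$ and $c<\infty$ such that, for all $N,m\ge1$ and $\sigma>0$ with $\log(1+\tau)\le\delta\rho$,
\begin{align}
\Big|\,C^*(N,m,\sigma)-m\,r\Big(\sqrt{\rho\Lambda(\tau)/e}\Big)\Big|\le\eps m+c .
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Fix $\sigma>0$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $m$ is fixed, then $C^*=\frac m2\log N+O(1)$.
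\item[(b)] If $m\to\infty$ and $m=o(\sqrt N)$, then $C^*=\frac m2\log\frac{e^2\sigma N}{2\pi m^2}+o(m)$.
\item[(c)] If $\sqrt{\sigma N}/m\to b\in(0,\infty)$, then $C^*/\sqrt{\sigma N}\to r(b)/b$.
\end{enumerate}
\end{corollary}

When $m\to\infty$, $\rho\Lambda\to\infty$ and $\Lambda/\rho\to0$, the theorem reads
\begin{align}\label{volume}
C^*=\frac m2\log\frac{e\rho\Lambda}{2\pi}+o(m).
\end{align}
For fixed $\tau$, the volumes of $\cU$ and of the convex hull of $\cV$ are $\Lambda^m$ and $(e\rho)^m$, up to factors $e^{o(m)}$. To this accuracy, $e^{C^*}$ is the square root of the product of the two volumes divided by $(2\pi)^m$.

The usual small-noise formula \cite{clarke} does not give \eqref{volume}, even after it is optimized over $g$. That formula is
\[
\log\int_\cU\sqrt{\det\nabla^2\log Z(u)}\,du-\frac m2\log(2\pi e).
\]
By a change of variables, $\int\det\nabla^2\log Z\le N^m/m!\le(e\rho)^m$. Also, the volume of $\cU$ is at most $\Lambda^m$. By the Cauchy--Schwarz inequality, the formula is therefore at most $\frac m2\log\frac{\rho\Lambda}{2\pi}$, which is half a nat per type below the true optimum.

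\section{Capacity Upper Bound}\label{sec:upper}
For the channel \eqref{channel}, the symmetrized KL divergence between the outputs of $u$ and $u'$ equals $(u-u')\cdot(\E_uY-\E_{u'}Y)$. Averaging it gives the covariance bound of \cite{source}. We use the same bilinear form in an exponent. The resulting bound, proved in Appendix~\ref{app:oneshot}, does not involve $g$.

\begin{lemma}\label{oneshot}
Suppose that each $(u,y)\in[0,\infty)^2$ is assigned a vector $\phi_{u,y}$ in a real Hilbert space, such that
\begin{align}\label{gram}
0\le\ip{\phi_{u,y}}{\phi_{u',y'}}\le e^{-(u-u')(y-y')/2}
\end{align}
for all pairs. Let $h$ be a unit vector with $\ip{\phi_{u,y}}h>0$ for all $(u,y)$. Then
\[
C^*\le\sup_{u\in\cU,\ y\in\cV}\ \sum_{j=1}^m\log\frac1{\ip{\phi_{u_j,y_j}}h^2}.
\]
\end{lemma}

Gaussian functions of a common width give part (a) of the next theorem. Part (b) needs widths that vary with $(u,y)$, because $\cU$ and $\cV$ have different shapes. Both parts are proved in Appendix~\ref{app:upper}.

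\begin{theorem}\label{upper}
(a) For all $N,m,\sigma$,
\begin{align}
C^*\le m\,r\Big(\sqrt{\rho\log(1+\tau)}\Big)\le m+m\log\bigg(2+\sqrt{\frac{N\log(1+\sigma/m)}{2\pi m}}\bigg).
\end{align}
(b) For every $\eps>0$ there is $\kappa_0$ such that, for all $N,m,\sigma$ with $\rho\Lambda\ge\kappa_0$,
\[
C^*\le\frac m2\log\frac{e\rho\Lambda}{2\pi}+\eps m .
\]
\end{theorem}

\section{Capacity Lower Bound}\label{sec:lower}
To meet these bounds, we draw the occupancy vectors of the receiver states as a random codebook. Each state is paired with one mixture, and the weights are chosen so that this mixture makes the state most likely. The next lemma, proved in Appendix~\ref{app:random}, measures the effect of the competing states.

\begin{lemma}\label{random}
Let $\cY\subset\cV$, $u:\cY\to\cU$ and $\psi:\cY\to\R$ satisfy
\[
d(y,y'):=\psi(y')-\psi(y)-u(y)\cdot(y'-y)\ge0\qquad(y,y'\in\cY).
\]
Suppose that a p.m.f. $q$ on $\cY$ and numbers $0<\nu<1$, $\eta>0$ satisfy
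\[
\sum_{y'}q(y')\,e^{-\nu\min\{d(y,y'),\,d(y',y)\}}\le\eta\qquad(y\in\cY).
\]
Then $C^*\ge\log(1/\eta)-3-1/(1-\nu)$.
\end{lemma}

We apply the lemma with a linear map $u(y)$ when $\rho\Lambda$ is bounded. When $\rho\Lambda$ is large, we use the increasing map that carries an exponential distribution to \eqref{maxent}. The details are in Appendix~\ref{app:lower}.

\begin{theorem}\label{lower}
(a) If $m\to\infty$, $\tau\to0$ and $\sqrt{\rho\tau}\to b\in(0,\infty)$, then $\liminf C^*/m\ge r(b)$.

(b) For every $\eps>0$ there are positive constants $\kappa_0,\delta,c$ such that, for all $N,m,\sigma$ with $\rho\Lambda\ge\kappa_0$ and $\Lambda\le\delta\rho$,
\[
C^*\ge\frac m2\log\frac{e\rho\Lambda}{2\pi}-\eps m-c .
\]
\end{theorem}

\section{Blocking and Limited Cooperativity}\label{sec:block}
We now ask how much interaction a good receiver needs. Suppose that the sites form independent clusters of at most $k$ sites each. In other words, $Z=\prod_iZ_i$, where $Z_i$ is a polynomial in $e^{u_1},\dots,e^{u_m}$ with nonnegative coefficients and degree $k_i\le k$, and $\sum_ik_i\le N$. Let $C_k(N,m,\sigma)$ be the supremum of the capacity over these receivers. The case $k=1$ includes LS, TS and the blocking model of \cite{source}, with arbitrary rate constants and colony sizes. The following theorem is proved in Appendix~\ref{app:cluster}.

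\begin{theorem}\label{cluster}
Let $\Gamma=(\sigma^2Nk)^{1/3}$.
\begin{enumerate}
\item[(a)] For every $m$, we have $C_1(N,m,\sigma)\le3(\sigma^2N)^{1/3}$.
\item[(b)] For every $m$ and $k$, we have $C_k(N,m,\sigma)\le\frac32\,\Gamma\,\big(2\log(m+1)\big)^{1/3}$.
\item[(c)] If $\Gamma\ge1$ and $\sigma k^2\le N$, then $C_k(N,\lfloor\Gamma\rfloor,\sigma)\ge c_0\Gamma$ for an absolute constant $c_0>0$. For $k=1$, this rate is attained by TS with on-off keying.
\end{enumerate}
\end{theorem}

Fix $\sigma$. By Corollary~\ref{cor}(a), no equilibrium mechanism takes a single type beyond $\frac12\log N+O(1)$ nats. With independent receptors, the use of many types raises the capacity to order $N^{1/3}$, and cross-binding or blocking can improve this by at most a constant factor. Cooperativity changes the exponent: by Corollary~\ref{cor}(c), order $\sqrt N$ is reached with $\Theta(\sqrt N)$ types. By Theorem~\ref{cluster}(b), this requires $k=\Omega(\sqrt N/\log N)$.

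\section{Conclusion}
We determined the asymptotic capacity per type of the best equilibrium receiver, for a steady state channel with positive noise and no ISI, under the condition $\log(1+\sigma/m)=o(N/m)$. Some condition of this kind is needed, since $C^*\le\log\binom{N+m}m$ for every $\sigma$. The formula does not give the additive constant for fixed $m$, or the leading term when $m\gg\sqrt{\sigma N}$. The optimal receivers that we construct can have very many states, and we place no bound on their equilibration time. The upper bounds hold regardless of these costs. Within this channel model, a receiver can exceed them only by operating out of equilibrium.

\begin{thebibliography}{99}
\bibitem{source} G. Aminian, M. Mirmohseni, M. Nasiri Kenari, and F. Fekri, ``On the capacity of level and type modulation in molecular communication with ligand receptors,'' arXiv:1504.04322, 2015.
\bibitem{journal} G. Aminian, M. Farahnak Ghazani, M. Mirmohseni, M. Nasiri Kenari, and F. Fekri, ``On the capacity of point-to-point and multiple-access molecular communications with ligand-receptors,'' arXiv:1509.05877, 2015.
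\bibitem{fekri} A. Einolghozati, M. Sardari, and F. Fekri, ``Design and analysis of wireless communication systems using diffusion-based molecular communication among bacteria,'' \emph{IEEE Trans. Wireless Commun.}, vol. 12, 2013.
\bibitem{xie} Q. Xie and A. R. Barron, ``Minimax redundancy for the class of memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{favano} A. Favano, M. Baniasadi, I. Zieder, L. Barletta, and A. Dytso, ``The binomial channel: On capacity, optimal inputs, and beta-binomial approximation,'' arXiv:2607.02683, 2026.
\bibitem{mwc} J. Monod, J. Wyman, and J.-P. Changeux, ``On the nature of allosteric transitions: A plausible model,'' \emph{J. Mol. Biol.}, vol. 12, 1965.
\bibitem{biddle} J. W. Biddle, R. Martinez-Corral, F. Wong, and J. Gunawardena, ``Allosteric conformational ensembles have unlimited capacity for integrating information,'' \emph{eLife}, vol. 10, e65498, 2021.
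\bibitem{martins} B. M. C. Martins and P. S. Swain, ``Trade-offs and constraints in allosteric sensing,'' \emph{PLoS Comput. Biol.}, vol. 7, 2011.
\bibitem{marzen} S. Marzen, H. G. Garcia, and R. Phillips, ``Statistical mechanics of Monod--Wyman--Changeux (MWC) models,'' \emph{J. Mol. Biol.}, vol. 425, 2013.
\bibitem{cui} Z. Cui and S. Marzen, ``An investigation of the channel capacity of bacterial chemotactic sensors for low chemoattractant concentrations,'' arXiv:2601.02446, 2026.
\bibitem{govern} C. C. Govern and P. R. ten Wolde, ``Energy dissipation and noise correlations in biochemical sensing,'' \emph{Phys. Rev. Lett.}, vol. 113, 2014.
\bibitem{hill} R. Martinez-Corral, K.-M. Nam, A. H. DePace, and J. Gunawardena, ``The Hill function is the universal Hopfield barrier for sharpness of input--output responses,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 121, 2024.
\bibitem{shtarkov} Y. M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol. 23, 1987.
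\bibitem{lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{jelinek} F. Jelinek, ``Evaluation of expurgated bound exponents,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, 1968.
\bibitem{minty} G. J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol. 29, 1962.
\bibitem{kim} Y.-H. Kim, R. J. McCann, and M. Warren, ``Pseudo-Riemannian geometry calibrates optimal transportation,'' \emph{Math. Res. Lett.}, vol. 17, 2010.
\bibitem{carlier} G. Carlier, P. Pegon, and L. Tamanini, ``Convergence rate of general entropic optimal transport costs,'' \emph{Calc. Var. Partial Differential Equations}, vol. 62, 2023.
\bibitem{malamut} H. Malamut and M. Sylvestre, ``Convergence rates of the regularized optimal transport: Disentangling suboptimality and entropy,'' arXiv:2306.06940, 2023.
\bibitem{cohn} H. Cohn and M. de Courcy-Ireland, ``The Gaussian core model in high dimensions,'' \emph{Duke Math. J.}, vol. 167, 2018.
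\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{clarke} B. S. Clarke and A. R. Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol. 41, 1994.
\bibitem{vitale} R. A. Vitale, ``The Wills functional and Gaussian processes,'' \emph{Ann. Probab.}, vol. 24, 1996.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{basic}}\label{app:basic}
Define $\chi_s\in L^2(\R)$ by $\chi_s(t)=(2/\pi)^{1/4}e^{-(t-s)^2}$. Then
\begin{align}\label{chi}
\ip{\chi_s}{\chi_{s'}}=e^{-(s-s')^2/2},\qquad
\cE_\theta(q)=\Big\|\sum_sq(s)e^{\theta s/2}\chi_s\Big\|^2 .
\end{align}
Since $e^{-\theta(s+s')/2}\le(e^{-\theta s}+e^{-\theta s'})/2$, we also have
\begin{align}\label{double}
\int_0^\infty\!\!\int_0^\infty e^{-\theta(s+s')/2}e^{-(s-s')^2/2}\,ds\,ds'\le\frac{\sqrt{2\pi}}\theta .
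\end{align}
Let $q$ approximate the density $\theta e^{-\theta s}$ by truncation and discretization. Then \eqref{double} gives $\zeta(\theta)\ge-\log(\theta\sqrt{2\pi})$. Minimizing over $\theta$ proves the lower bound in \eqref{rbounds}. A point mass at zero gives $\zeta\ge0$.

For the upper bound, put $h_0=\chi_0+(2\pi)^{-1/2}\int_0^\infty e^{-\theta s/2}\chi_s\,ds$. With $Q$ the Gaussian tail function, for $s\ge0$,
\[
\ip{\chi_s}{h_0}=e^{-s^2/2}+e^{-\theta s/2+\theta^2/8}\big(1-Q(s-\theta/2)\big)\ge e^{-\theta s/2}.
\]
For $s\le\theta/2$ the first term suffices, and for $s>\theta/2$ we use $Q(x)\le e^{-x^2/2}$. By \eqref{chi} and Cauchy--Schwarz, $\cE_\theta(q)\|h_0\|^2\ge1$ for all $q$. Expanding the norm and using \eqref{double},
\[
e^{\zeta(\theta)}\le\|h_0\|^2\le1+\min\Big\{1,\frac4{\theta\sqrt{2\pi}}\Big\}+\frac1{\theta\sqrt{2\pi}} .
\]
Taking $\theta=1/b$ proves the upper bound in \eqref{rbounds}. We also get $\zeta(\theta)\le2/\theta$, so $0\le r(b)\le2\sqrt{2b}$. As an infimum of increasing affine functions, $r$ is concave and nondecreasing. It is therefore continuous, including at zero. It is positive for $b>0$ because it is concave, nonnegative and unbounded.

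For $\Lambda$, the uniform law on $[0,\log(1+\tau)]$ and the exponential law of mean $\tau/(1+\tau)$ are both feasible, which gives the lower bounds. Every feasible law has mean at most $\log(1+\tau)$ by Jensen's inequality. The exponential law maximizes entropy for a given mean, which gives the upper bound. \hfill$\square$

\section{Proof of Lemma \ref{oneshot}}\label{app:oneshot}
Fix $g$. For each $y$ with $g(y)>0$, let $u(y)$ maximize $P(y|u)$ over the compact set $\cU$. Put $\mu(y)=P(y|u(y))$ and $S=\sum_y\mu(y)$. For every input law,
\[
I(U;Y)\le\max_{u\in\cU}D\big(P(\cdot|u)\,\|\,\mu/S\big)\le\log S .
\]
From \eqref{channel},
\[
P(y'|u(y))\,P(y|u(y'))=\mu(y)\mu(y')\,e^{-(u(y)-u(y'))\cdot(y-y')}.
\]
The arithmetic-geometric mean inequality now gives
\[
\mu(y)\mu(y')\,e^{-(u(y)-u(y'))\cdot(y-y')/2}\le\tfrac12\big[\mu(y)P(y'|u(y))+\mu(y')P(y|u(y'))\big].
\]
The right side sums to $S$ over all $y,y'$. Let $\Phi_y=\bigotimes_j\phi_{u_j(y),y_j}$. Multiplying \eqref{gram} over the coordinates, we obtain
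\[
S\ge\Big\|\sum_y\mu(y)\Phi_y\Big\|^2\ge\Big(\sum_y\mu(y)\ip{\Phi_y}{h^{\otimes m}}\Big)^2\ge S^2\min_y\prod_j\ip{\phi_{u_j(y),y_j}}h^2 .
\]
This is the required bound on $\log S$. \hfill$\square$

\section{Proof of Theorem \ref{upper}}\label{app:upper}
\subsection{Part (a)}
Fix $\theta>0$. Let $h_0$ be the point of least norm in the closed convex hull of $\{e^{\theta s/2}\chi_s:s\ge0\}$. By \eqref{chi}, $\|h_0\|^2=e^{-\zeta(\theta)}>0$. The projection property gives $\ip{e^{\theta s/2}\chi_s}{h_0}\ge\|h_0\|^2$. Hence $h=h_0/\|h_0\|$ satisfies
\begin{align}\label{handle}
\ip{\chi_s}h\ge e^{-(\theta s+\zeta(\theta))/2}\qquad(s\ge0).
\end{align}
Put $\lambda=\sqrt{\rho/\log(1+\tau)}$, $s(u,y)=(\lambda u+y/\lambda)/2$ and $\phi_{u,y}=\chi_{s(u,y)}$. Since $(u-u')(y-y')\le(s-s')^2$, condition \eqref{gram} holds. On $\cU$, Jensen's inequality gives $\sum_ju_j\le m\log(1+\tau)$. Therefore $\sum_js(u_j,y_j)\le m\sqrt{\rho\log(1+\tau)}$ on $\cU\times\cV$. Apply Lemma~\ref{oneshot} with \eqref{handle} and minimize over $\theta$. The second inequality follows from \eqref{rbounds}.

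\subsection{A normalization}
The following facts are also used in Appendix~\ref{app:lower}. With $\ell$ and $\beta$ as in \eqref{maxent}, put
\[
v=u/\ell,\qquad w=y/\rho,\qquad\kappa=\ell\rho,\qquad f(v)=\exp\big(-\beta(e^{\ell v}-1)\big).
\]
Then $f$ is a decreasing log-concave density on $[0,\infty)$, with $f(0)=1$ and entropy $\beta\tau$. Let $\bar F(v)=\int_v^\infty f$. By log-concavity, $\bar F(v)/f(v)=\int_0^\infty f(v+t)/f(v)\,dt$ is nonincreasing, and it equals one at zero. It follows that $\bar F(v)\le e^{-v}$. Also $f(v)\le e^{1-v}$, since $f\le1$ and $f(v)\le\bar F(v-1)$ for $v\ge1$. The mean of $f$ is at most one, so $0\le\beta\tau\le1$. Consequently $\Lambda/e\le\ell\le\Lambda$, and
\begin{align}\label{target}
\log\frac{e\rho\Lambda}{2\pi}=\log\frac\kappa{2\pi}+\beta\tau+1 .
\end{align}
On $\cU\times\cV$ we have
\begin{align}\label{budget}
\sum_j\big(w_j-\log f(v_j)\big)\le m(1+\beta\tau).
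\end{align}

\subsection{Part (b)}
Fix $0<\eps<1/2$. It suffices to prove the bound with $O(\eps)$ in place of $\eps$, with an absolute implied constant.

\emph{Partition.} For $K\ge1$, let $\hat f(v)=\max_{0\le v'\le v}f(v')e^{-K(v-v')}$. By log-concavity, $\hat f$ agrees with $f$ up to some point and then decays exponentially at rate $K$. Thus $\log\hat f$ is $K$-Lipschitz, $f(v)\le\hat f(v)\le e^{1-v}$, and $\int\hat f\le1+1/K$. For $i\ge0$, put
\[
I_i=[iL,(i+1)L),\qquad p_i=\int_{I_i}\hat f(v)\,dv,\qquad q_i=\int_{I_i}e^{-w}dw .
\]
We have $p_0\le1+1/K$, $p_i\le e^{1-iL}$ and $q_i\le e^{-iL}$. We can therefore fix $K$ and $L$, depending only on $\eps$, such that $\sum_{i,l}\sqrt{p_iq_l}\le1+\eps$. Since $(\int\chi_0)^2=\sqrt{2\pi}$, we can also fix $B$ with $(\int_{-B}^B\chi_0)^2\ge(1-\eps)\sqrt{2\pi}$.

\emph{Vectors.} Take an orthogonal sum of copies of $L^2(\R)$, one for each square $I_i\times I_l$. On this square let $\alpha(v)=\hat f(v)/p_i$ and $\gamma(w)=e^{-w}/q_l$. These are probability densities on intervals of length $L$ with $K$-Lipschitz logarithms, so their values lie in $[e^{-KL}/L,\,e^{KL}/L]$. For $(v,w)$ in the square, define
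\[
s=\frac12\Big(\int_{iL}^v\alpha+\int_{lL}^w\gamma\Big)\in[0,1],\qquad a=(1-\eps)\sqrt{\frac{\alpha(v)\gamma(w)}\kappa}.
\]
In the copy belonging to the square, let
\[
\phi_{u,y}(t)=a^{-1/2}\chi_0\Big(\frac{t-s}a\Big)\mathbf 1\{|t-s|\le Ba\}.
\]

\emph{Verification of \eqref{gram}.} Write $\Delta$ for differences between two points. We must show $0\le\ip\phi{\phi'}\le e^{-\kappa\Delta v\Delta w/2}$. Nonnegativity is clear, and vectors from different squares are orthogonal. Within one square, removing the truncations gives
\begin{align}\label{overlap}
\ip\phi{\phi'}\le\sqrt{\frac{2aa'}{a^2+a'^2}}\exp\Big(-\frac{(\Delta s)^2}{a^2+a'^2}\Big)\le\exp\Big(-\frac{(\Delta s)^2}{a^2+a'^2}\Big).
\end{align}
So we may assume that $\Delta v\Delta w>0$ and that the supports meet. By the mean value theorem,
\[
2\Delta s=\alpha(\tilde v)\Delta v+\gamma(\tilde w)\Delta w
\]
for intermediate points $\tilde v,\tilde w$. The two terms have the same sign, and $|\Delta s|\le B(a+a')$. Hence $|\Delta v|$ and $|\Delta w|$ are at most $\kappa^{-1/2}$ times a constant depending only on $\eps$. For large $\kappa$, the Lipschitz property then gives $\alpha(\tilde v)\gamma(\tilde w)\ge\kappa\max\{a^2,a'^2\}$. Thus
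\[
(\Delta s)^2\ge\alpha(\tilde v)\gamma(\tilde w)\Delta v\Delta w\ge\frac\kappa2(a^2+a'^2)\Delta v\Delta w ,
\]
and \eqref{gram} follows from \eqref{overlap}.

\emph{The unit vector.} In the copy $(i,l)$, let $h_0$ equal $(p_iq_l)^{1/4}$ on $[-\eps,1+\eps]$ and zero elsewhere. Then $\|h_0\|^2\le(1+2\eps)(1+\eps)$. For large $\kappa$ we have $Ba\le\eps$ everywhere, so
\[
\ip{\phi_{u,y}}{h_0}^2=\sqrt{p_iq_l}\;a\Big(\int_{-B}^B\chi_0\Big)^2\ge(1-\eps)^2\sqrt{\frac{2\pi f(v)e^{-w}}\kappa}.
\]
Apply Lemma~\ref{oneshot} with $h=h_0/\|h_0\|$, and use \eqref{budget} and \eqref{target}. All thresholds on $\kappa$ depend only on $\eps$, and $\kappa\ge\rho\Lambda/e$. \hfill$\square$

\section{Proof of Lemma \ref{random}}\label{app:random}
Let $M=\lceil1/\eta\rceil$, so that $(M-1)\eta\le1$. Draw $y^1,\dots,y^M$ independently from $q$. Form a receiver whose state $l$ has occupancy $y^l$ and weight $e^{-\psi(y^l)}$. Send $u(y^J)$, with $J$ uniform on $\{1,\dots,M\}$, and let $J'$ be the resulting state. By data processing and sufficiency, $C^*\ge I(J;J')=\log M-H(J|J')$.

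Put $d_{il}=d(y^i,y^l)$ and $c_l=\sum_ie^{-d_{il}}\ge1$. Since $d_{ii}=0$,
\[
\Pr(J'=l\,|\,J=i)=\frac{e^{-d_{il}}}{\sum_{l'}e^{-d_{il'}}}\le e^{-d_{il}} .
\]
Bound the conditional entropy by the cross entropy with the reverse channel $e^{-d_{il}}/c_l$. This gives
\[
H(J|J')\le\frac1M\sum_{i,l}e^{-d_{il}}(d_{il}+\log c_l)\le\frac1M\sum_{i\ne l}\frac{e^{-\nu d_{il}}}{1-\nu}+\frac1M\sum_lc_l(c_l-1).
\]
The first term has expectation at most $1/(1-\nu)$. Given $y^l$, the variable $c_l-1$ is a sum of independent variables in $[0,1]$ with total mean at most one. Its second moment is therefore at most two, and $\E[c_l(c_l-1)]\le3$. Hence some realization has $H(J|J')\le3+1/(1-\nu)$. \hfill$\square$

\section{Proof of Theorem \ref{lower}}\label{app:lower}
\subsection{Part (a)}
For a finitely supported p.m.f. $q$ on $[0,\infty)^n$, let $\cE(q)=\sum q(s)q(s')e^{-\|s-s'\|^2/2}$. Let $R(n,T)$ be the supremum of $-\log\cE(q)$ over such laws supported on $\{\sum_js_j\le T\}$. Product laws show that $R$ is superadditive in $(n,T)$. By Fekete's lemma,
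\[
\bar r(b):=\lim_n\frac{R(n,nb)}n=\sup_n\frac{R(n,nb)}n .
\]
Tensor products of \eqref{handle} give $\bar r\le r$. The function $\bar r$ is nondecreasing and, by superadditivity, midpoint concave. It is therefore concave.

We claim that $\bar r(b)=r(b)$ for $b>0$. Let $q$ be a p.m.f. on $[0,\infty)$ with $A$ atoms. Under $q^{\otimes n}$, some set of sequences with a common empirical distribution has probability at least $(n+1)^{-A}$. These sequences have a common sum $nb_n$. Keeping only their contribution,
\[
\cE_\theta(q)^n\ge(n+1)^{-2A}\,e^{n\theta b_n}\,e^{-n\bar r(b_n)}.
\]
It follows that $\zeta(\theta)\le\sup_{b'\ge0}\{\bar r(b')-\theta b'\}$. Let $\theta_0\ge0$ be the slope of a supporting line of $\bar r$ at $b$. For $\theta>\theta_0$, the supremum is at most $\bar r(b)-\theta_0b$, so $r(b)\le\bar r(b)+(\theta-\theta_0)b$. Letting $\theta\downarrow\theta_0$ proves the claim.

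Now fix $0<b'<b$ and $\eps>0$. By the claim, there are $n$, a finite set $\mathcal S\subset\{s\in[0,\infty)^n:\sum_js_j\le nb'\}$ and a p.m.f. $q$ on it with $\cE(q)\le e^{-n(r(b')-\eps)}$. Take $q$ to minimize $\cE$ on $\mathcal S$, and delete the points of zero mass. The optimality conditions give
\[
\sum_{s'}q(s')e^{-\|s-s'\|^2/2}=\cE(q)\qquad(s\in\mathcal S).
\]
Let $\lambda=\sqrt{\rho/\tau}$, which tends to infinity, and let $y(s)=\lfloor\lambda s\rfloor$ coordinatewise. Since $\mathcal S$ is finite, there is a fixed $\nu\in(0,1)$ such that, for all large $\lambda$,
\[
\sum_{s'}q(s')\exp\Big(-\frac{\nu\|y(s)-y(s')\|^2}{2\lambda^2}\Big)\le e^{-n(r(b')-2\eps)}\qquad(s\in\mathcal S).
\]
Form $y\in\mathbb Z_{\ge0}^m$ from $\lfloor m/n\rfloor$ independent blocks $y(s)$ with $s\sim q$, padded with zeros. Put $u(y)=y/\lambda^2$ and $\psi(y)=\|y\|^2/(2\lambda^2)$, so that $d(y,y')=\|y-y'\|^2/(2\lambda^2)$. Every such $y$ satisfies
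\[
\sum_jy_j\le\frac{Nb'}{\sqrt{\rho\tau}},\qquad\sum_ju_j\le\frac{\sigma b'}{\sqrt{\rho\tau}},\qquad\max_ju_j=O(1/\lambda).
\]
Since $b'<b$, eventually $y\in\cV$ and $u(y)\in\cU$. Lemma~\ref{random} gives $\liminf C^*/m\ge r(b')-2\eps$. Let $\eps\downarrow0$ and $b'\uparrow b$.

\subsection{Part (b)}
We use the normalization of Appendix~\ref{app:upper}. Fix $0<\eps<1/2$, put $\nu=1-\eps$, and fix $L\ge1$ with $2(L+1)e^{-L}\le\eps$. Again it suffices to obtain an error $O(\eps)$ per type, with an absolute implied constant.

\emph{The scalar map.} Define $v(w)$ by $\bar F(v(w))=e^{-w}$. Its derivative is
\[
\dot v(w)=\frac{e^{-w}}{f(v(w))}=\frac{\bar F(v(w))}{f(v(w))}.
\]
Thus $\dot v$ is nonincreasing and $e^w\dot v$ is nondecreasing. Hence $\log\dot v$ is 1-Lipschitz and $e^{-w}\le\dot v(w)\le1$. The function
\[
\iota(w)=w-\log f(v(w))=2w+\log\dot v(w)
\]
is nondecreasing and 2-Lipschitz, with $\iota(0)=0$. If $W_0$ is exponential with mean one, then $v(W_0)$ has density $f$, so $\E\,\iota(W_0)=1+\beta\tau$.

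For scalar $y\ge0$, put $u(y)=(1-\eps)\ell\,v(y/\rho)$ and $\psi(y)=\int_0^yu$. Let $c_y=\psi''(y)=(1-\eps)(\ell/\rho)\dot v(y/\rho)$. Taylor's formula gives
\begin{align}\label{taylor}
\min\{d(y,y'),d(y',y)\}\ge d_y(y'):=\tfrac12c_ye^{-|y-y'|/\rho}(y-y')^2 .
\end{align}

\emph{The scalar sum.} Let $W$ have the law of $W_0$ conditioned on $W_0\le L$, and let $q_1$ be the law of $\lfloor\rho W\rfloor$. Then $q_1(y')\le e^{-y'/\rho}/(\rho(1-e^{-L}))$. For an integer $y=\rho w\in[0,L\rho]$,
\[
\sum_{y'}q_1(y')e^{-\nu d_y(y')}\le\frac{e^{-w}}{\rho(1-e^{-L})}\sum_{|i|\le L\rho}\exp\Big(\frac{|i|}\rho-\frac\nu2c_ye^{-|i|/\rho}i^2\Big).
\]
Split the last sum at $|i|=\eps\rho$ and use $\sum_{i\in\mathbb Z}e^{-ai^2/2}\le1+\sqrt{2\pi/a}$. The sum is at most
\[
e^\eps\bigg(1+\sqrt{\frac{2\pi e^\eps}{\nu c_y}}\bigg)+\exp\Big(L-\frac{\nu c_ye^{-L}\eps^2\rho^2}4\Big)\bigg(1+\sqrt{\frac{4\pi e^L}{\nu c_y}}\bigg).
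\]
Here $c_y\le\ell/\rho\le\delta$ and $c_y\rho^2\ge(1-\eps)e^{-L}\kappa$. For $\delta$ small and $\kappa_0$ large, depending only on $\eps$, the display is at most $e^{O(\eps)}\sqrt{2\pi/c_y}$. Therefore
\begin{align}\label{potential}
\sum_{y'}q_1(y')e^{-\nu d_y(y')}\le e^{O(\eps)}\sqrt{\frac{2\pi}\kappa}\;e^{-\iota(y/\rho)/2}.
\end{align}
Since $\rho^2\ge\kappa_0/\delta$, we may also assume $2/\rho\le\eps$.

\emph{The constraints.} Let $y_j=\lfloor\rho W_j\rfloor$, where $W_1,\dots,W_m$ are independent copies of $W$. The function $\xi(w)=(e^{\ell v(w)}-1)/\tau$ is increasing and $\E\,\xi(W_0)=1$. By Markov's inequality, $\xi(w)\le e^w$. By convexity, $(e^{u(y_j)}-1)/\tau\le(1-\eps)\xi(W_j)$. We thus have three bounded variables:
\begin{itemize}
\item $y_j/\rho$ lies in $[0,L]$ and has mean at most $\E W<1$;
\item $(e^{u(y_j)}-1)/\tau$ lies in $[0,e^L]$ and has mean at most $1-\eps$;
\item $\iota(y_j/\rho)$ lies in $[0,2L]$ and has mean at least $1+\beta\tau-2\eps$.
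\end{itemize}
In the last item, truncation costs at most $2(L+1)e^{-L}$ and rounding costs at most $2/\rho$. By Chebyshev's inequality there is $m_0$, depending only on $\eps$, such that for $m\ge m_0$ the conditions
\begin{align}\label{typical}
\sum_jy_j\le N,\qquad\sum_j(e^{u(y_j)}-1)\le\sigma,\qquad\sum_j\iota(y_j/\rho)\ge m(1+\beta\tau-3\eps)-2m_0
\end{align}
hold together with probability at least $1/2$. For $m<m_0$, the third condition is automatic, and the first two hold whenever all $W_j\le\eps$. So for every $m$, the event \eqref{typical} has probability at least some $p>0$ depending only on $\eps$.

Let $q$ be $q_1^{\otimes m}$ conditioned on \eqref{typical}, and let $\cY$ be its support. Apply $u$ coordinatewise and sum $\psi$ over the coordinates. By \eqref{taylor}--\eqref{typical}, Lemma~\ref{random} applies with
\[
\eta=p^{-1}e^{m_0+O(\eps m)}\Big(\frac{2\pi}\kappa\Big)^{m/2}e^{-m(1+\beta\tau)/2}.
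\]
The result follows from \eqref{target}. \hfill$\square$

\section{Proof of Theorem \ref{main} and Corollary \ref{cor}}\label{app:main}
Write $b=\sqrt{\rho\Lambda/e}$, and suppose that the theorem fails for some $\eps$. By Lemma~\ref{basic}, there is a sequence of parameters with $\Lambda/\rho\to0$ and
\begin{align}\label{contra}
|C^*-m\,r(b)|-\eps m\to\infty .
\end{align}
Pass to a subsequence on which $b\to b_\infty\in[0,\infty]$.

If $b_\infty=\infty$, then $r(b)=\frac12\log\frac{e\rho\Lambda}{2\pi}+o(1)$ by \eqref{rbounds}. Theorems~\ref{upper}(b) and~\ref{lower}(b), applied with $\eps/2$, contradict \eqref{contra}.

If $b_\infty<\infty$, then $\Lambda^2=eb^2\Lambda/\rho\to0$. By Lemma~\ref{basic}, $\tau\to0$ and $\Lambda\sim e\tau$. Hence both $\rho\tau$ and $\rho\log(1+\tau)$ tend to $b_\infty^2$. Theorem~\ref{upper}(a) gives $\limsup C^*/m\le r(b_\infty)$. In particular, the left side of \eqref{contra} is $O(m)$, which forces $m\to\infty$. Now $\liminf C^*/m\ge r(b_\infty)$, by Theorem~\ref{lower}(a) if $b_\infty>0$ and trivially if $b_\infty=0$. Since $r$ is continuous, this again contradicts \eqref{contra}.

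For the corollary, note that $\log(1+\tau)/\rho\le\sigma/N\to0$. If $m$ is fixed, then $\Lambda$ is constant and (a) follows from \eqref{rbounds}. If $m\to\infty$, then $\sqrt{\rho\Lambda/e}\sim\sqrt{\sigma N}/m$. Parts (b) and (c) follow from \eqref{rbounds} and from the continuity of $r$, respectively. \hfill$\square$

\section{Proof of Theorem \ref{cluster}}\label{app:cluster}
\subsection{Part (a)}
Here $\Gamma=(\sigma^2N)^{1/3}$. Put $\xi_j=e^{u_j}-1$ and $\xi_0=0$. Let $\pi_{ij}$ be the probability that site $i$ holds type $j$ when $u=0$, where $j=0$ denotes the empty state. Under input $\xi$, the state probabilities of this site are proportional to $a_j=\pi_{ij}(1+\xi_j)$, and $\sum_ja_j\ge1$. For another vector $\xi'\ge0$, the KL divergence at the site is therefore at most
\[
\sum_j\Big(a_j\log\frac{a_j}{a_j'}-a_j+a_j'\Big)\le\sum_j\frac{(a_j-a_j')^2}{a_j'}\le\sum_j\pi_{ij}(\xi_j-\xi_j')^2 ,
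\]
where terms with $\pi_{ij}=0$ are omitted. For $j\ge1$, let $n_j=\sum_i\pi_{ij}$, and discard the types with $n_j=0$. Then $\sum_jn_j\le N$, and the divergence between the outputs of $\xi$ and $\xi'$ is at most $\sum_jn_j(\xi_j-\xi_j')^2$.

Let $T_j=\lfloor\xi_j\sqrt{n_j}\rfloor$ and $\xi_j'=T_j/\sqrt{n_j}$. By H\"older's inequality,
\[
I(U;Y|T)\le\E\sum_j\min\{1,n_j\xi_j^2\}\le\E\sum_jn_j^{1/3}\xi_j^{2/3}\le\Gamma .
\]
To bound $H(T)$, use the product of the geometric laws $(1-e^{-z_j})e^{-z_jl}$, $l\ge0$, with $z_j=\Gamma/(\sigma\sqrt{n_j})$. Since $-\log(1-e^{-z})\le1/(e^z-1)\le z^{-2}$,
\[
H(T)\le\E\sum_jz_jT_j+\sum_jz_j^{-2}\le\Gamma+\frac{\sigma^2N}{\Gamma^2}=2\Gamma .
\]
Hence $I(U;Y)\le H(T)+I(U;Y|T)\le3\Gamma$.

\subsection{Part (b)}
Formula \eqref{channel} defines $P(\cdot|u)$ for every $u\in\R^m$. The Laplacian of $\log Z$ is the trace of the covariance of $Y$. Since the clusters are independent, it is at most $\sum_ik_i^2\le Nk$. Let $G$ be an independent standard Gaussian vector, let $t>0$, and put $\tilde U=U+tG$. By the heat equation,
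\[
I(U;Y|\tilde U)\le\E\,D\big(P(\cdot|U)\,\|\,P(\cdot|\tilde U)\big)=\E\big[\log Z(U+tG)-\log Z(U)\big]\le\frac{t^2Nk}2 .
\]
Vitale's inequality \cite{vitale} states that, for compact $\mathcal K\subset\R^m$,
\[
\log\E\exp\max_{v\in\mathcal K}\big(v\cdot G-\|v\|^2/2\big)\le\E\max_{v\in\mathcal K}v\cdot G .
\]
The left side is the logarithm of Shtarkov's integral for the Gaussian channel with inputs in $\mathcal K$. As in Appendix~\ref{app:oneshot}, it bounds the mutual information. Take $\mathcal K=\cU/t$. Since $u\ge0$ and $\sum_ju_j\le\sigma$ on $\cU$,
\[
I(U;\tilde U)\le\frac\sigma t\,\E\max\{0,G_1,\dots,G_m\}\le\frac\sigma t\sqrt{2\log(m+1)} .
\]
Use $I(U;Y)\le I(U;\tilde U)+I(U;Y|\tilde U)$ and minimize over $t$.

\subsection{Part (c)}
The condition $\sigma k^2\le N$ implies $k\Gamma\le N$ and $k\sigma\le\Gamma$. Let $m=\lfloor\Gamma\rfloor$ and $n=\lfloor N/(mk)\rfloor\ge N/(2k\Gamma)$. Give each type $n$ clusters with partition function $1+e^{ku_j}$. Choose the inputs $u_j$ independently and uniformly from $\{0,\sigma/(2\Gamma)\}$. Since $u_j\le1/2$, we have $e^{u_j}-1\le2u_j\le\sigma/m$, so the input is admissible.

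Put $\eta=k\sigma/(2\Gamma)\le1/2$. The number of full clusters of a given type is Binomial with $n$ trials and success probability $1/2$ or $1/(1+e^{-\eta})$. The Bhattacharyya coefficient of these two laws is
\[
B=\Big(\frac{1+\operatorname{sech}(\eta/2)}2\Big)^{n/2}.
\]
Since $\eta\le1/2$ and $n\eta^2\ge1/8$, the coefficient $B$ is at most an absolute constant smaller than one. The mutual information of each type is at least its cutoff rate $\log\frac2{1+B}$. Summing over the $m\ge\Gamma/2$ types completes the proof. \hfill$\square$

\end{document}
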